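\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\len}{\operatorname{len}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\nil}{\mathsf{nil}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\Opt}{\mathsf{Opt}}
\newcommand{\PosSLP}{\mathsf{PosSLP}}

\begin{document}

\title{Bi-Objective Lexicographic Optimization in Single-Exit Recursive Markov Decision Processes and Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Lexicographic Optimization in Single-Exit Recursive MDPs and Games}
\institute{}
\maketitle

\begin{abstract}
In a finite Markov decision process (MDP), one can maximize the probability of reaching a target and, subject to this, minimize the conditional expected number of steps, in polynomial time. We extend this result to termination in single-exit recursive MDPs and turn-based stochastic games, which have infinitely many states. Optimal strategies only need to read the top of the stack. The optimal conditional length is either infinite or at most exponential, although termination can be doubly exponentially unlikely. For single-exit recursive MDPs, we compute a strategy that is within a factor $1-\varepsilon$ of the optimal probability and exceeds the optimal conditional length by at most $\varepsilon$, in time polynomial in the input size and $\log(1/\varepsilon)$. The exact problem, with one or two players, is polynomial-time Turing equivalent to $\PosSLP$. The two-player upper bound uses a recent polynomial-time algorithm for contractions in the maximum norm.
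\end{abstract}

\section{Introduction}

A strategy that reaches a target with the largest possible probability can still be very slow. Busatto-Gaston, Chakraborty, Majumdar, Mukherjee, P\'erez and Raskin~\cite{source} observed this for strategies returned by a probabilistic model checker. Their Theorem~1 gives a remedy for finite MDPs: discard the actions that lose probability, rescale the others, and minimize the expected length in the resulting MDP.

The same issue arises in systems with recursion. Take a task $s$ that can be handled in two ways. The first completes it with probability $1/3$, and otherwise splits it into two copies of $s$. The second completes it with probability $1/10$, crashes with probability $1/10$, and otherwise leaves it pending. Either way, all the work gets done with probability $1/2$, which is optimal. The unconditional expected time to completion is thus infinite and does not separate the two. Conditioned on completion, however, the first takes $3$ steps on average and the second takes $5$.

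This is a \emph{single-exit recursive MDP}~\cite{EY15}. Its states are stacks of pending tasks, and its target $T$ is the empty stack. We look for a strategy that solves
\begin{equation}\label{eq:goal}
\text{minimize }\ \E_\sigma(\len\mid\Diamond T)\quad\text{subject to}\quad
\Pr_\sigma(\Diamond T)=\sup_{\sigma'}\Pr_{\sigma'}(\Diamond T),
\end{equation}
and we also allow an opponent with the reverse preferences. The finite-state algorithm does not carry over directly. The optimal probabilities can be irrational and doubly exponentially small, yet pruning tests them for equality and rescaling divides by them. Also, the rescaled process can terminate almost surely and still have infinite expected length.

\paragraph*{Our contribution.}
Write $q$ for the optimal probability and $\ell$ for the optimum of Eq.~\ref{eq:goal}. All our results concern termination in single-exit models.

First, we show that both players have optimal strategies that are deterministic and depend only on the top of the stack, and that $\ell$ is infinite or at most exponential in the input size (Theorem~\ref{thm:structure}). The bound comes from a relative entropy argument, in which conditioning on an event of probability $q$ costs a factor $\ln(1/q)$ instead of $1/q$. Both of our algorithms rest on it.

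Secondly, for recursive MDPs, we compute a strategy $\sigma$ with
\[
\Pr_\sigma(\Diamond T)\ge(1-\varepsilon)\,q\qquad\text{and}\qquad \E_\sigma(\len\mid\Diamond T)\le\ell+\varepsilon
\]
in time polynomial in the input size and $\log(1/\varepsilon)$ (Theorem~\ref{thm:approx}). The first guarantee is multiplicative, so it remains meaningful when $q$ is tiny.

Thirdly, we determine the complexity of the exact problem. Optimal strategies for both players can be computed in polynomial time with an oracle for $\PosSLP$, the problem of deciding whether an integer circuit has a positive output (Theorem~\ref{thm:exact}). Conversely, deciding whether $\ell=\infty$ is $\PosSLP$-hard already for one player (Theorem~\ref{thm:hard}). On finite games the oracle is not needed, so the polynomial-time result of~\cite{source} is the case of one player and no recursion. The two-player algorithms use the contraction theorem stated as Proposition~\ref{prop:contraction}. The one-player algorithms do not.

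\paragraph*{Related works.}
For finite MDPs, the criterion of Eq.~\ref{eq:goal} also appears in planning with dead ends~\cite{KMW,TK}. Conditional expected rewards without a constraint on the probability are maximized in~\cite{BKKW}. Lexicographic reachability and safety objectives in finite games are studied in~\cite{CKWW}.

For single-exit recursive models, the earlier work that we know of treats one objective at a time. Etessami and Yannakakis~\cite{EY15} characterize $q$ and show that the top of the stack suffices for attaining it. Etessami, Stewart and Yannakakis~\cite{ESYb} approximate $q$ \emph{additively} in polynomial time for one player. Meiburg~\cite[Proposition~15]{Meiburg} places its threshold problem in $\mathsf{NP}^{\PosSLP}\cap\mathsf{coNP}^{\PosSLP}$. Etessami, Wojtczak and Yannakakis~\cite{EWY} optimize the \emph{unconditional} expected length, which is infinite whenever $q<1$. Br\'azdil et al.~\cite{BKKV} study conditional termination times in the absence of control.

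We borrow several techniques. The rescaling is Doob's transform, as used in~\cite{source,BKKV}. The vanishing-discount argument is Blackwell's~\cite{Blackwell}. Our exact algorithm needs $q$ to very high precision as an intermediate step. For this we adapt the Newton methods of~\cite{EGKS,ESYa,ESYb} and eliminate actions in the manner of Tardos~\cite{Tardos} and Ye~\cite{Ye}. Combining high precision with a root separation bound follows~\cite{ESYa,SP}, and our lower bound uses the circuit encoding of~\cite{EY09}.

\section{Preliminaries}

Vectors are compared componentwise, $\|\cdot\|$ is the maximum norm, and $0\cdot\infty=0$. A scalar added to a vector is added to every entry. For a nonnegative square matrix $M$, we write $\varrho(M)$ for its spectral radius and $N(M)=\sum_{j\ge0}M^j$. If $y\ge0$ and $\one+My\le y$, then $N(M)\one\le y$.

\subsection{Recursive MDP and Game}

We use the standard presentation of single-exit recursion by a stack without control states.

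\begin{definition}[Recursive game]
A \emph{recursive game} $\G$ has a finite set $S=S_C\uplus S_O$ of \emph{symbols}, owned by the controller and the opponent respectively. Each symbol $s$ has a finite nonempty set $A(s)$ of actions, and these sets are disjoint. Each action $a$ has a rational distribution $P(a,\cdot)$ on the words over $S$ of length at most two. The game is a \emph{recursive MDP} if $S_O=\emptyset$. It is \emph{finite} if no word of length two has positive probability.
\end{definition}

We write $s(a)$ for the symbol of $a$. A state is a word over $S$. In state $sw'$, the owner of $s$ picks $a\in A(s)$, a word $w$ is drawn from $P(a,\cdot)$, and the next state is $ww'$. The target is $T=\{\nil\}$, where $\nil$ is the empty word, and $\len$ is the number of steps taken to reach it. A finite MDP with a set of target states fits this definition once these states are replaced by $\nil$.

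Strategies $\sigma$ of the controller and $\tau$ of the opponent may use randomization and the whole history. A strategy is \emph{static} if it picks one fixed action for each symbol. A \emph{selection} $\pi=(\sigma,\tau)$ is a pair of static strategies. For objects indexed by actions, a superscript $\pi$ collects those of the actions chosen by $\pi$. We write $q^\pi_s$ for the probability of termination from $s$ under $\pi$.

Under a selection, a run is the depth-first traversal of the family tree of a branching process, and $\len$ is the number of nodes of this \emph{derivation tree}. Hence the vector of expected lengths is $N(M)\one$. Here $M$ is the \emph{mean matrix}: $M_{s,t}$ is the expected number of occurrences of $t$ in the word that replaces $s$.

For $x\in[0,1]^S$, let $x^w$ be the product of $x_t$ over the letters $t$ of $w$. We set
\[
f_a(x)=\sum_wP(a,w)\,x^w,\qquad
F(x)_s=\begin{cases}\max_{a\in A(s)}f_a(x)&\text{if }s\in S_C,\\ \min_{a\in A(s)}f_a(x)&\text{if }s\in S_O.\end{cases}
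\]
A static strategy is \emph{greedy} at $x$ if its actions attain these extrema. We use the same word for the other min-max operators below.

Let $n=|S|$, let $D\ge2$ be a common denominator of the probabilities, and let $|\G|$ be the encoding size. An \emph{exponential bound} is a number $2^{p(|\G|)}$, where $p$ is a fixed polynomial with positive integer coefficients. We use the following known facts.

\begin{proposition}\label{prop:known}
\begin{enumerate}
\item There is an exponential bound $1/\zeta$ such that, for every selection $\pi$, $q^\pi_s<1$ implies $q^\pi_s\le1-\zeta$ \textup{\cite[Proposition~2.1 and Theorem~3.12]{ESYa}}.
\item Suppose that, under $\pi$, the symbols of $U\subseteq S$ only produce symbols of $U$. Then $q^\pi=1$ on $U$ iff $q^\pi>0$ on $U$ and the mean matrix on $U$ has spectral radius at most $1$ \textup{(the classical extinction criterion; see~\cite{EY09})}.
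\item In a recursive MDP, the symbols with maximal termination probability $1$ can be found in polynomial time \textup{\cite{EY15}}.
\end{enumerate}
\end{proposition}

\subsection{Linear Game}

\begin{definition}[Linear game]
A \emph{linear game} has symbols and actions as above. Each action has a real cost $c_a>0$ and a row vector $M_a\in\R_{\ge0}^S$. Its operator $L$ is given by $L(y)_s=\min_{a\in A(s)}(c_a+M_ay)$ for $s\in S_C$, and by the corresponding maximum for $s\in S_O$. Its \emph{solution} is $y^*=\sup_jL^j(0)\in(0,\infty]^S$.
\end{definition}

These are the equations of expected-cost games~\cite{EWY}. By monotonicity and continuity, $y^*$ is a fixed point of $L$ and is the least $y\in[0,\infty]^S$ with $L(y)\le y$. Every iterate $y=L^j(0)$ is finite and satisfies $y\le L(y)$.

\begin{lemma}\label{lem:linear}
\begin{enumerate}
\item If $y\in\R^S$ and $y\le L(y)$, then $y\le y^*$. In particular, a finite nonnegative fixed point of $L$ equals $y^*$.
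\item Suppose that all costs are at least $1$, that the finite entries of $y^*$ are at most $K$, and that $0<\theta\le1$. Increase the costs and the nonzero entries of the rows by at most $\theta/(1+2nK)$ each. Then the new solution $\hat y$ satisfies $y^*\le\hat y\le(1+\theta)y^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first item, let $\mu=\max_sy_s/y^*_s$, attained at $s$. If $\mu>1$, then $y_s^*$ is finite. Since costs are positive, we get the contradiction $y_s\le L(\mu y^*)_s<\mu L(y^*)_s=y_s$.

For the second item, every action with $M_ay^*<\infty$ satisfies
\[
\hat c_a+\hat M_a(1+\theta)y^*\le c_a+(1+\theta)M_ay^*+\theta\le(1+\theta)(c_a+M_ay^*).
\]
So $\hat L((1+\theta)y^*)\le(1+\theta)y^*$. The lower bound follows from $\hat L\ge L$.\qed
\end{proof}

The next result is due to OpenAI. Fearnley~\cite{Fearnley} gives an exposition, and we use the form stated in~\cite[Theorem~10]{SP}.

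\begin{proposition}\label{prop:contraction}
Let $g:[-1,1]^n\to[-1,1]^n$ satisfy $\|g(x)-g(y)\|\le(1-2^{-b})\|x-y\|$. Given an oracle that evaluates $g$ at dyadic points to any requested number of bits, a deterministic algorithm finds a point within $2^{-k}$ of the fixed point of $g$ in time polynomial in $n+b+k$.
\end{proposition}

\begin{lemma}\label{lem:rational}
The solution of a linear game with rational data can be computed in polynomial time. Proposition~\ref{prop:contraction} is needed only if $S_O\ne\emptyset$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:linear}, $y^*_s$ is the supremum of $y_s$ over the real vectors $y\le L(y)$. If $S_O=\emptyset$, this is a linear program, as in~\cite{EWY}.

In general, scale the costs so that they are at least $1$. For a selection $\pi$ that is greedy at $y^*$, the finite entries of $y^*$ satisfy $y=c^\pi+M^\pi y$. This system is nonsingular because $c^\pi>0$ forces spectral radius below $1$. By Cramer's rule, we can compute a power of two $R$, of polynomial bit length, that bounds the numerators and denominators of these entries and all row sums.

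Consider the map $y\mapsto\min(L(y),4R)$ on $[1,4R]^S$, in the coordinates $v=\log_2y$. The gradient of $\log_2(c_a+M_a2^v)$ has $1$-norm at most $4R^2/(1+4R^2)$. So the map is a contraction, and Proposition~\ref{prop:contraction} approximates its fixed point $y^R$ within $1/(4R^2)$ in polynomial time. Iterating from $\one$ shows that $y^R\le y^*$.

If all the computed entries are at most $2R$, then $y^R$ is a fixed point of $L$. Thus $y^R=y^*$, and continued fractions recover it exactly. Otherwise we have found $s$ with $y_s^*>R$, that is, $y^*_s=\infty$. Mark $s$. Then repeatedly mark the actions with a positive entry at a marked symbol, the opponent's symbols with a marked action, and the controller's symbols with only marked actions. Marked symbols have infinite value, and deleting everything marked preserves the other values. We restart on the remaining game, at most $n$ times.\qed
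\end{proof}

\section{Length-Optimal Strategy for Termination}\label{sec:structure}

The \emph{outcome} of $(\sigma,\tau)$ from $s$ is
\[
\out_s(\sigma,\tau)=\big(\Pr_{\sigma,\tau,s}(\Diamond T),\ \E_{\sigma,\tau,s}(\len\mid\Diamond T)\big),
\]
where the second entry is $\infty$ if the first is $0$. We write $(p,l)\succeq(p',l')$ if $p>p'$, or if $p=p'$ and $l\le l'$.

\subsection*{Problem statement.}
Given $\G$, find an \emph{optimal pair} $(\sigma^*,\tau^*)$, that is, one such that
\[
\out_s(\sigma^*,\tau)\succeq\out_s(\sigma^*,\tau^*)\succeq\out_s(\sigma,\tau^*)\qquad\text{for all }s,\sigma,\tau.
\]
All optimal pairs have the same outcome from $s$. We call it the \emph{value} and denote it by $(q_s,\ell_s)$. For a recursive MDP, this is the problem of Eq.~\ref{eq:goal}.

\subsection{Existence of Static Optimal Strategies}

\begin{lemma}\label{lem:static}
Some selection is an optimal pair, and $q$ is the least $x\in[0,1]^S$ with $F(x)\le x$. Moreover, $F(q)=q$.
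\end{lemma}
\begin{proof}
Let $g_{\sigma,\tau}(\lambda)=\E_{\sigma,\tau,s}(\lambda^{\len}\one_{\Diamond T})$. For $\lambda\in(0,1]$ and $x\in[0,1]^S$, put $Z_j=\lambda^{\min(j,\len)}x^{w_j}$, where $w_j$ is the state after $j$ steps. If $\lambda F(x)\le x$ and $\tau$ is greedy at $x$, then $Z_j$ is a nonnegative supermartingale under every $\sigma$. Hence
\begin{equation}\label{eq:super}
\lambda F(x)\le x\quad\Longrightarrow\quad g_{\sigma,\tau}(\lambda)\le x_s\ \text{ for all }\sigma .
\end{equation}

For $\lambda<1$, take a fixed point $x(\lambda)$ of the monotone map $\lambda F$ and a selection $(\sigma^*,\tau^*)$ that is greedy at it. Under $\sigma^*$ and any $\tau$, the process $Z_j$ is a bounded submartingale that converges to $\lambda^{\len}\one_{\Diamond T}$. Together with Eq.~\ref{eq:super}, this gives
\[
g_{\sigma^*,\tau}(\lambda)\ge x_s(\lambda)=g_{\sigma^*,\tau^*}(\lambda)\ge g_{\sigma,\tau^*}(\lambda)\qquad\text{for all }s,\sigma,\tau.
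\]
There are finitely many selections, so one of them works along a sequence $\lambda\uparrow1$. For a pair with outcome $(p,l)$ we have $g(\lambda)\to p$. If $p>0$, monotone convergence also gives $(p-g(\lambda))/(1-\lambda)\to pl$. Taking these two limits in turn shows that the selection is optimal.

Finally, $q=\lim x(\lambda)$ is a fixed point of $F$, and Eq.~\ref{eq:super} with $\lambda=1$ gives minimality.\qed
\end{proof}

From now on, $\pi^*=(\sigma^*,\tau^*)$ is an optimal selection. We set $S'=\{s\mid q_s>0\}$, $S_1=\{s\mid q_s=1\}$ and $V=S'\setminus S_1$. Since $q=\sup_jF^j(0)$, the set $S'$ is found in polynomial time by tracking the supports of the iterates.

\subsection{Pruning the Game}

\begin{definition}[Pruned game]
For an action $a$ with $s(a)\in S'$ and $f_a(q)>0$, let
\[
P'(a,w)=\frac{P(a,w)\,q^w}{f_a(q)},\qquad r_a=\frac{f_a(q)}{q_{s(a)}},
\]
and let $M'_a$ be the row of expected letter counts under $P'(a,\cdot)$. Let $\Opt$ be the set of these actions with $r_a=1$. For a set $C\supseteq\Opt$ of such actions, $\G[C]$ is the game with symbols $S'$, actions $C$ and real probabilities $P'$. The \emph{pruned game} is $\G[\Opt]$.
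\end{definition}

We write $\Pr'$ and $\E'$ for probabilities and expectations in $\G[C]$. The next identity extends~\cite[Lemma~3]{source} to stacks and to actions outside $\Opt$.

\begin{lemma}\label{lem:tilt}
Let $\pi$ be a selection that uses actions of $C$ on $S'$. Every terminating run $\rho$ of $\G[C]$ from $s$, with actions $a_1,\dots,a_k$, satisfies
$\Pr_{\pi,s}(\rho)=q_s\cdot\Pr'_{\pi,s}(\rho)\cdot\prod_ir_{a_i}$.
\end{lemma}
\begin{proof}
If step $i$ draws $w$ and leads from $w_{i-1}$ to $w_i$, then
$P(a_i,w)/P'(a_i,w)=r_{a_i}\,q^{w_{i-1}}/q^{w_i}$. The product telescopes, with $q^{w_0}=q_s$ and $q^{w_k}=1$.\qed
\end{proof}

\begin{lemma}\label{lem:prune}
On $S'$, the vector $\ell$ equals $N(M'^{\pi^*})\one$. It is the solution of the linear game with actions $\Opt$, unit costs and rows $M'_a$.
\end{lemma}
\begin{proof}
Let $L$ be this linear game and $y^*$ its solution. As $q=f^{\pi^*}(q)$, the selection $\pi^*$ uses $\Opt$ on $S'$. Its terminating runs contain only symbols of $S'$. By Lemma~\ref{lem:tilt}, its law conditioned on $\Diamond T$ is its law in the pruned game. So $\ell=N(M'^{\pi^*})\one=\one+M'^{\pi^*}\ell$.

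Suppose that the opponent plays $a\in\Opt$ at the initial symbol $s$ and then follows $\tau^*$. The outcome against $\sigma^*$ is $(q_s,1+M'_a\ell)$, so optimality gives $1+M'_a\ell\le\ell_s$. Therefore $L(\ell)\le\ell$, and $y^*\le\ell$.

Conversely, let $y^*_s<\infty$, and let $\sigma$ be greedy at $y^*$ on $S'$ and arbitrary elsewhere. For $\pi=(\sigma,\tau^*)$ we have $\one+M'^{\pi}y^*\le y^*$. Thus $\E'_{\pi,s}(\len)\le y^*_s$, and the pruned game terminates almost surely. By Lemma~\ref{lem:tilt}, its terminating runs have total probability $q_s$ in $\G$. As $\tau^*$ concedes no more than $q_s$, all other terminating runs have probability $0$. So $\out_s(\pi)=(q_s,\E'_{\pi,s}(\len))$, and optimality gives $\ell_s\le y^*_s$.\qed
\end{proof}

\subsection{Bounding Expected Conditional Length}

Conditioning on termination from $s$ changes the law of the run by a relative entropy of $\ln(1/q_s)$. We show that every step taken at a symbol of $V$ can be charged a definite amount of this entropy.

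\begin{lemma}\label{lem:entropy}
For $s\in S'$ we have $q_s\ge D^{-2^n}$. Moreover, for $M=M'^{\pi^*}$, all entries of $N(M)\one_V$ are at most an exponential bound.
\end{lemma}
\begin{proof}
We follow $\pi^*$ throughout, and write $P(s,\cdot)$ and $P'(s,\cdot)$ for the distributions of its action at $s$. A smallest finite derivation tree from $s\in S'$ repeats no symbol along a branch. So it has fewer than $2^n$ nodes, which proves the first claim.

Put $u_s=-\ln q_s\in[0,2^n\ln D]$, and let $u(w)$ be the sum of $u$ over the letters of $w$. The relative entropy of one step from $s$ is
\[
h_s=\sum_wP'(s,w)\ln\frac{P'(s,w)}{P(s,w)}=\sum_wP'(s,w)\,(u_s-u(w))=u_s-(Mu)_s .
\]
We have $h\ge0$ and $\sum_{j<J}M^jh=u-M^Ju\le u$. Hence
\begin{equation}\label{eq:budget}
N(M)\,h\le u .
\end{equation}

Let $\delta=\zeta/(2^{n+1}D)$. Call $s\in S'$ \emph{flat} if $|P'(s,w)-P(s,w)|\le\delta$ for every $w$. If $s$ is not flat, Pinsker's inequality gives $h_s\ge2\delta^2$. If $s$ is flat and $P(s,w)>0$, then $q^w/q_s=P'(s,w)/P(s,w)$ is within $D\delta\le1/2$ of $1$. In that case
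\begin{equation}\label{eq:flat}
P'(s,w)\ge\frac1{2D}\qquad\text{and}\qquad u_s\le u(w)+D\delta .
\end{equation}

Let $s\in V$. We claim that some symbol that is not flat is reachable from $s$ in the graph of $M$. Otherwise, all the nodes of a smallest finite derivation tree from $s$ are flat. Summing the second inequality of Eq.~\ref{eq:flat} over this tree gives $u_s\le2^nD\delta=\zeta/2$. But $u_s\ge1-q_s\ge\zeta$ by Proposition~\ref{prop:known}, a contradiction.

A shortest path to such a symbol has fewer than $n$ edges. Each edge leaves a flat symbol, so its entry in $M$ is at least $1/(2D)$. Therefore
$\sum_{i<n}M^ih\ge2\delta^2(2D)^{-n}\one_V$.
Multiplying by $N(M)$, and using $N(M)M^i\le N(M)$ and Eq.~\ref{eq:budget}, we get
\[
N(M)\one_V\le\frac{n(2D)^n}{2\delta^2}\,u ,
\]
which is at most an exponential bound.\qed
\end{proof}

\begin{theorem}\label{thm:structure}
Every recursive game has an optimal pair of static strategies. There is an exponential bound $H$ such that, for every $s\in S'$,
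\begin{enumerate}
\item either $\ell_s\le H$ or $\ell_s=\infty$;
\item if $S_1=\emptyset$, then $\ell_s\le H$.
\end{enumerate}
\end{theorem}
\begin{proof}
The optimal pair comes from Lemma~\ref{lem:static}. Let $M=M'^{\pi^*}$. Under $\pi^*$, symbols of $S_1$ only produce symbols of $S_1$, and $P'=P$ on them. So the finite entries of $\ell$ on $S_1$ solve a nonsingular system $y=\one+My$ with coefficients in $\frac1D\mathbb Z\cap[0,2]$. By Cramer's rule, they are at most an exponential bound $H_1$.

Now let $s\in V$ with $\ell_s<\infty$. Every symbol reachable from $s$ in the graph of $M$ has finite $\ell$. In the pruned game, a node labelled in $V$ has at most two children in $S_1$, each rooting a subtree of expected size at most $H_1$. Hence $\ell_s\le(1+2H_1)\,(N(M)\one_V)_s$, and Lemma~\ref{lem:entropy} gives the first item. If $S_1=\emptyset$, then $\ell=N(M)\one_V$, which gives the second.\qed
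\end{proof}

The bound cannot be polynomial: the rules $s_i\to s_{i-1}s_{i-1}$ and $s_1\to\nil$ force $2^n-1$ steps from $s_n$.

\section{Near-Optimal Strategy in Polynomial Time}\label{sec:approx}

In this section, $\G$ is a recursive MDP.

\subsection*{Problem statement.}
Given $\G$, a symbol $s_0\in S'$ and a rational $\varepsilon\in(0,1)$, find a strategy that terminates from $s_0$ with probability at least $(1-\varepsilon)q_{s_0}$ and has conditional expected length at most $\ell_{s_0}+\varepsilon$.

\subsection{Approximating Probability to Terminate}

By Proposition~\ref{prop:known}, we can compute $S_1$. We can also compute a static strategy $\sigma_1$ that terminates almost surely from $S_1$, by fixing actions one symbol at a time while keeping $S_1$ unchanged. Lemma~\ref{lem:static} ensures that a suitable action always exists.

Let $\G^-$ be obtained by deleting the symbols of $S_1$ and erasing them from all words. This substitutes $1$ for their variables in $F$, so it preserves $q$ on the other symbols. We take $H$ large enough for Theorem~\ref{thm:structure} to hold for both $\G$ and $\G^-$. In $\G^-$, the optimal conditional length is then at most $H$ on all of $V$.

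\begin{lemma}\label{lem:relative}
The numbers $\ln q_s$, for $s\in S'$, can be computed within $\beta>0$ in time polynomial in $|\G|$ and $\log(1/\beta)$.
\end{lemma}
\begin{proof}
We work in $\G^-$. For $v\in\R^V$, let $e^v$ be the vector with entries $e^{v_s}$ on $V$ and $0$ elsewhere. Define
\[
\psi(v)=\max\Big(0,\ \max_a\big(\ln f_a(e^v)-v_{s(a)}\big)\Big),\qquad
\varphi(v)=\sum_{s\in V}v_s+(n+1)H\psi(v),
\]
where $a$ ranges over the actions with $f_a(q)>0$. The logarithm of a sum of exponentials is convex, so $\varphi$ is convex. It is also $O(nH)$-Lipschitz and can be evaluated to any precision in polynomial time. The ellipsoid method minimizes such a function over a rational box, up to an additive error $\beta$, in polynomial time~\cite[Theorem~4.3.13]{GLS}. We use the box $[-2^nD,0]^V$, which contains $\ln q$ by Lemma~\ref{lem:entropy}.

Let $v$ be the result and $\lambda=e^{-\psi(v)}$. Then $\lambda F(e^v)\le e^v$. Applying Eq.~\ref{eq:super} to an optimal strategy of $\G^-$, and then Jensen's inequality, gives $e^{v_s}\ge q_s\lambda^{H}$. In other words, $v_s-\ln q_s+H\psi(v)\ge0$. Since $\psi(\ln q)=0$,
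\[
\beta\ge\varphi(v)-\varphi(\ln q)\ge H\psi(v)+\sum_{s\in V}\big(v_s-\ln q_s+H\psi(v)\big).
\]
All the terms on the right are nonnegative, so each is at most $\beta$. Hence $|v_s-\ln q_s|\le\beta$.\qed
\end{proof}

\subsection{Minimizing Expected Conditional Length}

In a recursive MDP, $r_a\le1$, so the numbers $P(a,w)q^w/q_{s(a)}$ with $s(a)\in S'$ lie in $[0,1]$. We know which of them vanish, and Lemma~\ref{lem:relative} gives them to any additive precision. This suffices to carry out Lines~1 and~2 of Algorithm~\ref{alg:approx} in polynomial time.

\begin{algorithm}[ht]
\caption{}\label{alg:approx}
\begin{algorithmic}[1]
\Require a recursive MDP $\G$, $s_0\in S'$ and $\varepsilon\in(0,1)$. Let $\delta=\varepsilon/(10nH^2)$.
\State Compute a set $C$ with $\Opt\subseteq C\subseteq\{a\mid r_a\ge1-\delta\}$.
\State For $a\in C$, compute a rational row $\hat M_a$ with the support of $M'_a$ and $M'_a\le\hat M_a\le M'_a+\delta$.
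\State Compute the solution $\hat y$ of the linear game with actions $C$, unit costs and rows $\hat M_a$.
\State If $\hat y_{s_0}\le2H$, \Return a static strategy that is greedy at $\hat y$ on $S'$.
\State If $s_0\in S_1$, \Return $\sigma_1$.
\State Run Lines 1--4 on $\G^-$, and \Return the result completed by $\sigma_1$ on $S_1$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:approx}
Given a recursive MDP $\G$, a symbol $s_0$ with $q_{s_0}>0$ and $\varepsilon\in(0,1)$, Algorithm~\ref{alg:approx} runs in time polynomial in $|\G|$ and $\log(1/\varepsilon)$. It returns a static strategy $\sigma$ such that
\begin{enumerate}
\item $\Pr_{\sigma,s_0}(\Diamond T)\ge(1-\varepsilon)\,q_{s_0}$;
\item $\E_{\sigma,s_0}(\len\mid\Diamond T)\le\ell_{s_0}+\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
The running time follows from Lemmas~\ref{lem:rational} and~\ref{lem:relative}. Let $\theta=\delta(1+2nH)\le1$. With only the actions of $\Opt$, the solution in Line~3 would be at most $(1+\theta)\ell$, by Lemmas~\ref{lem:linear} and~\ref{lem:prune} and Theorem~\ref{thm:structure}. More actions can only lower it, so $\hat y\le(1+\theta)\ell$.

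Suppose that Line~4 returns $\sigma$. Then $\one+M'^{\sigma}\hat y\le\hat y$, so $\E'_{\sigma,s_0}(\len)\le\hat y_{s_0}\le2H$ in $\G[C]$. Every terminating run of $\sigma$ in $\G$ contains only symbols of $S'$, so Lemma~\ref{lem:tilt} applies to it. The product $\prod_ir_{a_i}$ lies between $1-\delta\len$ and $1$. Summing over the runs gives
\[
\Pr_{\sigma,s_0}(\Diamond T)\ge(1-2\delta H)\,q_{s_0},\qquad
\E_{\sigma,s_0}(\len\cdot\one_{\Diamond T})\le q_{s_0}\,\hat y_{s_0}.
\]
The first item follows. The second is trivial if $\ell_{s_0}=\infty$. Otherwise $\ell_{s_0}\le H$, and
\[
\E_{\sigma,s_0}(\len\mid\Diamond T)\le\frac{1+\theta}{1-2\delta H}\,\ell_{s_0}\le\ell_{s_0}+2H(\theta+2\delta H)\le\ell_{s_0}+\varepsilon .
\]

If the test in Line~4 fails, then $\ell_{s_0}>H$. So $\ell_{s_0}=\infty$, and only the first item needs proof. It is clear for Line~5. In Line~6 the test succeeds, because conditional lengths in $\G^-$ are at most $H$. The first item thus holds in $\G^-$. It transfers to $\G$, since $\sigma_1$ erases each symbol of $S_1$ almost surely and produces only symbols of $S_1$ while doing so.\qed
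\end{proof}

\section{Exactly Optimal Strategies}\label{sec:exact}

We return to two-player games and to the exact problem of Section~\ref{sec:structure}. An \emph{arithmetic algorithm} is a Turing machine with additional real registers, on which $+,-,\times,/$ and sign tests take one step each. On rational inputs, a polynomial-time arithmetic algorithm can be simulated in polynomial time with a $\PosSLP$ oracle~\cite{ABKM}. The simulation stores each register as a quotient of two integer circuits. A register of magnitude at most $2^k$ can be rounded to $k$ binary places in $O(k)$ steps, by binary search.

Our linear games now have coefficients that are too long to be written down, so Lemma~\ref{lem:rational} does not apply directly. We replace the bound on their bit length by a bound on their conditioning.

\begin{definition}
For an integer $K\ge1$, a linear game is \emph{$K$-bounded} if its costs are at most $K$, its row sums are at most $2$, its solution satisfies $1/K\le y^*\le K$, and $N(M^{\sigma,\tau})\one\le K$ for every $\sigma$ greedy at $y^*$ and every static $\tau$.
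\end{definition}

\begin{lemma}\label{lem:real}
Given $K$ and a $K$-bounded linear game with real data, an arithmetic algorithm computes its solution exactly, in time polynomial in the number of actions and $\log K$.
\end{lemma}

This lemma and the next two are proved in Appendix~\ref{app:proofs}. When $S_O=\emptyset$, their proofs use only the one-player case of Lemma~\ref{lem:rational}.

\subsection{Maximizing Probability to Terminate}

\begin{lemma}\label{lem:one}
The set $S_1$ of a recursive game can be computed in polynomial time.
\end{lemma}

\begin{lemma}\label{lem:newton}
An arithmetic algorithm computes $x\in[0,1]^S$ with $\|x-q\|\le2^{-2^k}$ in time polynomial in $|\G|$ and $k$. If $\G$ is finite, then $q$ is rational and can be computed in ordinary polynomial time.
\end{lemma}

This precision lets us compute with $q$ as if we knew it exactly.

\begin{lemma}\label{lem:sign}
Let $\xi$ be the output of a circuit over $\{0,1,+,-,\times\}$ whose inputs are entries of the vectors $q$ of given recursive games. The sign of $\xi$ can be determined in polynomial time with a $\PosSLP$ oracle.
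\end{lemma}
\begin{proof}
Let $m$ be the total input size. By Lemma~\ref{lem:static}, $q$ is the least fixed point of $F$ in $[0,1]^S$. With one variable per gate, $\xi$ is therefore the only real number satisfying a formula of size $m^{O(1)}$ with two quantifier blocks and polynomials of degree at most two. Quantifier elimination yields an equivalent formula whose integer polynomials have degree and coefficient bit length $2^{m^{O(1)}}$~\cite[Theorem~14.16]{BPR}. This formula defines a single point, so one of its nonzero polynomials vanishes at $\xi$. By Cauchy's root bound, either $\xi=0$ or $|\xi|\ge\beta$, where $\beta=2^{-2^{p(m)}}$ for a fixed polynomial $p$.

The function computed by the circuit is $2^{2^{O(m)}}$-Lipschitz on the unit cube. So Lemma~\ref{lem:newton}, with $k$ polynomial in $m$, gives $\xi$ within $\beta/4$. We obtain $\beta$ by repeated squaring and compare the approximation with $\pm\beta/2$.\qed
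\end{proof}

\subsection{Minimizing Expected Conditional Length}

Algorithm~\ref{alg:exact} is an arithmetic algorithm that receives $q$ in its registers.

\begin{algorithm}[ht]
\caption{}\label{alg:exact}
\begin{algorithmic}[1]
\Require a recursive game $\G$ and its vector $q$.
\State Compute $\Opt$ and the rows $M'_a$, and form the linear game of Lemma~\ref{lem:prune}.
\State Round it up as in Lemma~\ref{lem:linear}, with $K=H$ and $\theta=1$, and solve the rounded game. Let $U$ be the set of symbols with a finite entry.
\State Restrict the unrounded game to $U$ and to the actions whose rows are supported in $U$. Solve it with Lemma~\ref{lem:real}.
\State \Return this solution on $U$, and $\infty$ elsewhere.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exact}
Given a recursive game, the following can be done in deterministic polynomial time with a $\PosSLP$ oracle:
\begin{enumerate}
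\item decide whether $\ell_s=\infty$, and compare $q_s$ and $\ell_s$ with given rationals;
\item compute an optimal pair of static strategies.
\end{enumerate}
For finite games, the oracle is not needed. For recursive MDPs, Proposition~\ref{prop:contraction} is not needed.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:structure} and Lemmas~\ref{lem:linear} and~\ref{lem:prune}, Line~2 finds $U=\{s\mid\ell_s<\infty\}$. The restriction of $\ell$ to $U$ is a finite fixed point of the game in Line~3, hence its solution. This game is $H$-bounded. Indeed, $1\le\ell\le H$ on $U$, and $\one+M'^{\sigma,\tau}\ell\le\ell$ for every greedy $\sigma$ and every $\tau$. So Algorithm~\ref{alg:exact} returns $\ell$ after polynomially many steps.

To run it without knowing $q$, we store each register as a quotient of two circuits with inputs $q$, and answer the sign tests with Lemma~\ref{lem:sign}. This proves the first item. In the same way, we can test whether two games have the same vector of values $(q,\ell)$.

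For the second item, go through the controller's symbols. At each one, keep a single action, chosen so that the vector of values does not change. Such an action exists, since a static optimal pair of the current game stays optimal when unused actions are removed. In the end the controller has one strategy $\sigma$ left, and Lemma~\ref{lem:static} for the final game gives $\out_s(\sigma,\tau)\succeq(q_s,\ell_s)$ for all $s$ and $\tau$. Starting again from $\G$, the same procedure gives a strategy of the opponent with the reverse guarantee. The two strategies form an optimal pair.

For a finite game, $q$ is rational and computable by Lemma~\ref{lem:newton}. The game of Lemma~\ref{lem:prune} is then rational, and Lemma~\ref{lem:rational} solves it.\qed
\end{proof}

Finally, we show that the oracle cannot be avoided unless $\PosSLP$ is in $\mathsf P$.

\begin{theorem}\label{thm:hard}
For recursive MDPs with $q_{s_0}>0$, deciding whether $\ell_{s_0}=\infty$ is $\PosSLP$-hard, and so is computing an optimal static strategy. Hence, with one or two players, both problems are polynomial-time Turing equivalent to $\PosSLP$.
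\end{theorem}
\begin{proof}
We encode circuits as in~\cite{EY09}. Represent every gate of the given circuit as a difference of two gates over $\{0,1,+,\times\}$. The output becomes $g^+-g^-$, and adding $1$ to both sides makes them positive. Arrange the new circuit in layers, each consisting only of sums or only of products of gates of the previous layer, with $g^+$ and $g^-$ in the last layer. For this, keep gates of values $0$ and $1$ in every layer, and copy values by adding $0$ or multiplying by $1$.

Each gate becomes a symbol with one action. The input $1$ is replaced by $\nil$, and the input $0$ by itself. A product of $g$ and $g'$ is replaced by $gg'$. A sum is replaced by $g$ or $g'$, with probability $1/2$ each. By induction, the termination probability of a gate is its value times a positive factor that depends only on its layer.

Add a symbol $t$ that is replaced by $tt$ or $\nil$, with probability $1/2$ each. It terminates almost surely, with infinite expected length. Add a symbol $s_0$ with two actions, leading to $g^+t$ and to $g^-$. If $g^+>g^-$, only the first action maximizes the probability, and $\ell_{s_0}=\infty$. Otherwise the second action maximizes it, and its terminating runs have bounded length. Then $\ell_{s_0}<\infty$, and only the second action is lexicographically optimal. The matching upper bound is Theorem~\ref{thm:exact}.\qed
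\end{proof}

\section{Discussion}

The two-stage method of~\cite{source} thus extends to single-exit recursion and to a second player. The main new ingredient is Lemma~\ref{lem:entropy}, which keeps the finite part of the second stage well conditioned, however unlikely termination is.

Theorems~\ref{thm:approx} and~\ref{thm:hard} locate the difficulty for recursive MDPs. If the probability must be exactly optimal, even the finiteness of the best conditional length is $\PosSLP$-hard. If an exponentially small fraction of that probability may be given up, this length can be matched up to an exponentially small error in polynomial time. The strategy of Theorem~\ref{thm:approx} may be much faster than $\ell_{s_0}$, so that theorem does not approximate $\ell_{s_0}$ itself.

We have proved Theorem~\ref{thm:approx} for one player only, since keeping nearly optimal actions of the opponent can increase the conditional length. We also do not treat the second pair of objectives of~\cite{source}, safety and conditional mean payoff. The restriction to a single exit cannot simply be dropped: for general recursive MDPs, the optimal termination probability cannot even be approximated~\cite{EY15}.

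\begin{thebibliography}{99}

\bibitem{ABKM}
Allender, E., B\"urgisser, P., Kjeldgaard-Pedersen, J., Miltersen, P.B.: On the complexity of numerical analysis. SIAM J. Comput. \textbf{38}(5) (2009)

\bibitem{BKKW}
Baier, C., Klein, J., Kl\"uppelholz, S., Wunderlich, S.: Maximizing the conditional expected reward for reaching the goal. In: TACAS (2017), arXiv:1701.05389

\bibitem{BPR}
Basu, S., Pollack, R., Roy, M.F.: Algorithms in Real Algebraic Geometry. Springer, 2nd edn. (2006)

\bibitem{Blackwell}
Blackwell, D.: Discrete dynamic programming. Ann. Math. Statist. \textbf{33}(2) (1962)

\bibitem{BKKV}
Br\'azdil, T., Kiefer, S., Ku\v{c}era, A., Huta\v{r}ov\'a Va\v{r}ekov\'a, I.: Runtime analysis of probabilistic programs with unbounded recursion. arXiv:1007.1710 (2010)

\bibitem{source}
Busatto-Gaston, D., Chakraborty, D., Majumdar, A., Mukherjee, S., P\'erez, G.A., Raskin, J.F.: Bi-objective lexicographic optimization in Markov decision processes with related objectives. arXiv:2305.09634 (2023)

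\bibitem{CKWW}
Chatterjee, K., Katoen, J.P., Weininger, M., Winkler, T.: Stochastic games with lexicographic reachability-safety objectives. In: CAV (2020), arXiv:2005.04018

\bibitem{EGKS}
Esparza, J., Gawlitza, T., Kiefer, S., Seidl, H.: Approximative methods for monotone systems of min-max-polynomial equations. In: ICALP (2008)

\bibitem{ESYb}
Etessami, K., Stewart, A., Yannakakis, M.: Polynomial time algorithms for branching Markov decision processes and probabilistic min(max) polynomial Bellman equations. arXiv:1202.4798 (2012)

\bibitem{ESYa}
Etessami, K., Stewart, A., Yannakakis, M.: Polynomial time algorithms for multi-type branching processes and stochastic context-free grammars. arXiv:1201.2374 (2012)

\bibitem{EWY}
Etessami, K., Wojtczak, D., Yannakakis, M.: Recursive stochastic games with positive rewards. Theor. Comput. Sci. \textbf{777}, 308--328 (2019)

\bibitem{EY09}
Etessami, K., Yannakakis, M.: Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. J. ACM \textbf{56}(1) (2009)

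\bibitem{EY15}
Etessami, K., Yannakakis, M.: Recursive Markov decision processes and recursive stochastic games. J. ACM \textbf{62}(2) (2015)

\bibitem{Fearnley}
Fearnley, J.: How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time. arXiv:2612.02217 (2026)

\bibitem{GLS}
Gr\"otschel, M., Lov\'asz, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)

\bibitem{KMW}
Kolobov, A., Mausam, Weld, D.S.: A theory of goal-oriented MDPs with dead ends. In: UAI (2012), arXiv:1210.4875

\bibitem{Meiburg}
Meiburg, A.: $\exists\mathbb R\subseteq\mathsf{CH}$. arXiv:2610.10514 (2026)

\bibitem{SP}
Suilen, M., P\'erez, G.A.: The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698 (2026)

\bibitem{Tardos}
Tardos, \'E.: A strongly polynomial algorithm to solve combinatorial linear programs. Oper. Res. \textbf{34}(2) (1986)

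\bibitem{TK}
Teichteil-K\"onigsbuch, F.: Stochastic safest and shortest path problems. In: AAAI (2012)

\bibitem{Ye}
Ye, Y.: A new complexity result on solving the Markov decision problem. Math. Oper. Res. \textbf{30}(3) (2005)

\end{thebibliography}

\appendix
\section{Missing proofs of Section~\ref{sec:exact}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:real}}

We use two observations. First, consider a linear game with real data and row sums at most $2$, whose costs and solution lie in $[1,K']$. Its solution can be \emph{approximated} within $\beta$ in time polynomial in the number of actions and $\log(K'/\beta)$: round as in Lemma~\ref{lem:linear} and apply Lemma~\ref{lem:rational}.

Secondly, in a $K$-bounded game, for $y\in\R^S$ and $\kappa\ge0$,
\begin{equation}\label{eq:compare}
y\le L(y)+\kappa\quad\Longrightarrow\quad y\le y^*+\kappa K .
\end{equation}
Indeed, take $\sigma$ greedy at $y^*$ and $\tau$ greedy at $y$. Then $y-y^*\le\kappa+M^{\sigma,\tau}(y-y^*)$, so $y-y^*\le\kappa N(M^{\sigma,\tau})\one$.

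\paragraph*{Filtering.}
Let $\res_a(y)=c_a+M_ay-y_{s(a)}$. This function is $3$-Lipschitz. We maintain a set $C$ of actions that contains all those with $\res_a(y^*)=0$, and we restrict $L$ to $C$. This preserves $y^*$ and $K$-boundedness. Let $\Gamma=\max_{a\in C}|\res_a(y^*)|$. Given $y$ and $\beta$ with $\|y-y^*\|\le\beta$, to \emph{filter} is to delete the actions with $|\res_a(y)|>3\beta$. This keeps the invariant and leaves $\Gamma\le6\beta$.

Put $\alpha=1/(256K^3)$. Adding $\kappa$ to all costs raises the solution by at most $\kappa K$, by Eq.~\ref{eq:compare} applied to the iterates of the new operator. After division by $\kappa$, the costs are at least $1$, and the first observation applies. So we can approximate $y^*$ and filter once to ensure $\Gamma\le\alpha/(28K^3)$. We then repeat the following two steps.

\paragraph*{Step 1: finding the scale of the error.}
Give all symbols to the controller and set all costs in $C$ to $1$. A selection $\pi_0$ that is greedy at $y^*$ lies in $C$, so this auxiliary game has a solution at most $K$. Round it with $\theta=1$, solve it, and take a greedy selection $\pi$. Then $N(M^\pi)\one\le2K$.

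Compute $y=N(M^\pi)c^\pi$ by Gaussian elimination, and let $g=\max_{a\in C}|\res_a(y)|$. We have
\[
y-y^*=N(M^\pi)\res^\pi(y^*),\qquad y^*-y=N(M^{\pi_0})\res^{\pi_0}(y).
\]
Hence $\|y-y^*\|\le\min(2K\Gamma,Kg)$, and $g\le\Gamma+6K\Gamma\le7K\Gamma$. If $g=0$, we return $y=y^*$.

\paragraph*{Step 2: solving at that scale.}
Otherwise $\Gamma>0$. Put
\[
\delta=Kg,\qquad u=y+\delta,\qquad b_a=\res_a(u)/\delta,\qquad d^*=(y^*-u)/\delta .
\]
Then $\delta\le\alpha/(4K)$, $|b_a|\le2$, $-2\le d^*\le0$ and $1/K\le u\le K+1$. Let $\Phi_\gamma$ be the operator that takes, like $L$, the minimum or maximum of $b_a+\gamma M_ad$. We have $\Phi_1(d)=(L(u+\delta d)-u)/\delta$, so $\Phi_1(d^*)=d^*$.

Since $M_au\le u_{s(a)}+2\delta$, we get
\begin{equation}\label{eq:slack}
u_{s(a)}-(1-\alpha)M_au\ge\alpha/K-2\delta\ge\alpha/(2K).
\end{equation}
Let $\Lambda=6K/\alpha$. Consider the linear game $\tilde L$ with rows $(1-\alpha)M_a$ and costs
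$b_a+\Lambda\big(u_{s(a)}-(1-\alpha)M_au\big)$.
These costs lie in $[1,2+\Lambda(K+1)]$, and $\tilde L(d+\Lambda u)=\Phi_{1-\alpha}(d)+\Lambda u$ for all $d$. By Eq.~\ref{eq:slack}, $\tilde L(2\Lambda u)\le2\Lambda u$. So the solution of $\tilde L$ is at most $2\Lambda(K+1)$. Write it as $d+\Lambda u$, so that $d=\Phi_{1-\alpha}(d)$.

As $d^*\le0$, we have $\Phi_{1-\alpha}(d^*)\ge d^*$. Lemma~\ref{lem:linear} applied to $\tilde L$ gives $d\ge d^*\ge-2$. Consequently $d\le\Phi_1(d)+4\alpha$, and Eq.~\ref{eq:compare} applied to $u+\delta d$ gives $d\le d^*+4\alpha K$.

By the first observation, we can compute $\hat d$ within $\alpha$ of $d$. Then $u+\delta\hat d$ is within $\beta=5\alpha K^2g$ of $y^*$, and we filter with this vector. Since $6\beta\le210\alpha K^3\Gamma<\Gamma$, at least one action is deleted. So the number of rounds is at most the number of actions.\qed

\subsection{Proof of Lemma~\ref{lem:one}}

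For recursive MDPs, this is Proposition~\ref{prop:known}. For games, we reduce to a linear game.

Let $B$ be a matrix of order at most $n$ with entries in $\frac1D\mathbb Z\cap[0,2]$. The number $\varrho(B)-1$ is a root of the integer polynomial $\det(D(1+X)I-DB)$. By Cauchy's root bound, there is an exponential bound $1/\eta$ such that $\varrho(B)<1/(1-\eta)$ implies $\varrho(B)\le1$.

For every word $tt'$, add an opponent's symbol with equation $y_{tt'}=1+\max(y_t,y_{t'})$. Give each original action $a$ the expression
\[
1+\sum_tP(a,t)\,y_t+\sum_{tt'}P(a,tt')\big((1-\eta)(y_t+y_{t'})+\eta\,y_{tt'}\big).
\]
Let $y$ be the solution of this rational linear game, and $U=\{s\in S\mid y_s<\infty\}$. By Lemma~\ref{lem:rational}, it suffices to show that $U=S_1$.

Let $\sigma$ be greedy at $y$, let $\pi=(\sigma,\tau^*)$, and let $B$ be the mean matrix of $\pi$ on $U$. Symbols of $U$ only produce symbols of $U$ under $\pi$, and $\one+(1-\eta)By\le y$ on $U$. So $\varrho(B)\le1$. Moreover, $y_s\ge1+\sum_wP(\pi(s),w)\max_{t\in w}y_t$ for $s\in U$, where an empty maximum is $0$. Thus some word of positive probability has only letters with smaller $y$. By induction, $q^\pi>0$ on $U$. Proposition~\ref{prop:known} gives $q\ge q^\pi=1$ on $U$, so $U\subseteq S_1$.

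Conversely, fix $\sigma^*$ and any static strategy of the opponent in the linear game. The induced selection of $\G$ terminates almost surely from $S_1$ and does not leave $S_1$. So its mean matrix $B$ on $S_1$ has $\varrho(B)\le1$. Eliminating the added symbols leaves a linear system on $S_1$ whose matrix satisfies $(1-\eta)B\le M\le B$.

Consider a strongly connected component $X$ of $B$. If some symbol of $X$ can produce two letters of $X$, then $M_X\ne B_X$, and $\varrho(M_X)<\varrho(B_X)\le1$ by the Perron--Frobenius theorem. Otherwise $B_X$ is substochastic. It is not stochastic, as the stack would then contain a symbol of $X$ forever. Again $\varrho(M_X)<1$.

So every static strategy of the opponent yields a finite solution on $S_1$ and on the added symbols over $S_1$. Choose one that maximizes the sum of these entries. It is greedy at its own solution, since switching to a better action would increase the sum. Extended by $\infty$, this solution is a vector $y'$ with $L(y')\le y'$. Hence $S_1\subseteq U$.\qed

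\subsection{Proof of Lemma~\ref{lem:newton}}

Using Lemma~\ref{lem:one}, substitute $0$ or $1$ for the variables outside $V$. All vectors below are indexed by $V$. Each $f_a$ now has nonnegative coefficients in $\frac1D\mathbb Z$, and $f_a(\one)\le1$. Let $B_a(x)$ be its gradient and $Q_a$ its homogeneous quadratic part, so that
\begin{equation}\label{eq:taylor}
f_a(x+e)=f_a(x)+B_a(x)e+Q_a(e).
\end{equation}
Call $a$ \emph{quadratic} if $Q_a\ne0$. Put $z^*=\one-q$, so that $z^*\ge\zeta$.

\paragraph*{A conditioning bound.}
Let $0\le x\le q$, let $\pi$ be a selection, and let $B=B^\pi(x)$. Assume that
\begin{enumerate}
\item[(i)] $Q^\pi(\one-x)+Bz\le z$ for some finite $z\ge0$, and
\item[(ii)] there is no nonempty $X\subseteq V$ on which $\pi$ uses no quadratic action and $B_X$ is stochastic.
\end{enumerate}
We claim that
\begin{equation}\label{eq:cond}
N(B)\one\le nD^n\big(1+2D\|z\|/\zeta^2\big).
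\end{equation}
Let $B_0$ be $B$ with its quadratic rows set to zero. It is substochastic, with entries in $\frac1D\mathbb Z$. By (ii), $B_0^n\one\le1-D^{-n}$, so $v=N(B_0)\one\le nD^n$. On the quadratic rows, $Bv\le2nD^n$ and $Bz\le z-\zeta^2/D$. On the others, $Bv=v-1$ and $Bz\le z$. Therefore $v'=v+2nD^{n+1}z/\zeta^2$ satisfies $\one+Bv'\le v'$, which proves the claim.

Take $\pi=(\sigma^*,\tau)$ with any static $\tau$. Then $f^\pi(q)\ge q$, so Eq.~\ref{eq:taylor} gives (i) with $x=q$ and $z=z^*$. Condition (ii) holds because such an $X$ could never terminate, whereas $q^\pi\ge q>0$. Since $B^\pi(x)$ is monotone in $x$, there is an exponential bound $K_1$ such that
\begin{equation}\label{eq:K1}
N\big(B^{\sigma^*,\tau}(x)\big)\one\le K_1\qquad\text{for all static $\tau$ and all }0\le x\le q .
\end{equation}

\paragraph*{One Newton step.}
For $0\le x\le q$ and $0<\eta\le1$, let $L_x$ be the linear game with rows $B_a(x)$ and costs $c_a=\eta+1-f_a(\one)+Q_a(\one-x)\in(0,2]$. Let $z$ be its solution. Put $e=q-x$ and $\theta=\max_se_s/z^*_s$. By Eq.~\ref{eq:taylor},
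\[
c_a+B_a(x)z^*=\eta+1-f_a(q)+Q_a(e).
\]
As $F(q)=q$, this gives $z^*\le L_x(z^*)$. So $z^*\le z$ by Lemma~\ref{lem:linear}.

For an upper bound, let $y=L_x^j(0)$, take $\tau$ greedy at $y$, and let $\pi=(\sigma^*,\tau)$ and $B=B^\pi(x)$. From $y\le L_x(y)$ and $f^\pi(q)\ge q$, we get $y-z^*\le\eta+Q^\pi(e)+B(y-z^*)$. By Eq.~\ref{eq:K1},
\begin{equation}\label{eq:step}
y-z^*\le K_1\eta+N(B)\,Q^\pi(e).
\end{equation}
The last term is at most $K_1\|e\|^2$. It is also at most $\frac\theta2z^*$, by the argument of~\cite{ESYa}. Indeed, $B^\pi(q)z^*\le z^*$ and $e\le\theta z^*$, so
\[
2Q^\pi(e)=(B^\pi(q)-B)\,e\le\theta\,(B^\pi(q)-B)\,z^*\le\theta\,(I-B)\,z^* .
\]
These bounds do not depend on $j$, so they hold for $z$ in place of $y$. Let $K_2=K_1/\zeta$. The next iterate $x'=\max(0,\one-z)$ satisfies $0\le x'\le q$ and $q-x'\le z-z^*$. Its error $\theta'$ therefore satisfies
\begin{equation}\label{eq:rate}
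\theta'\le\min(\theta/2,\ K_2\theta^2)+K_2\eta .
\end{equation}

We have also shown that $\zeta\le z\le1+2K_1$. If $\sigma$ is greedy at $z$, then every selection $\pi=(\sigma,\tau)$ satisfies $\eta+Q^\pi(\one-x)+B^\pi(x)z\le z$. This gives (i), and also (ii) because $\eta>0$. By Eq.~\ref{eq:cond}, $L_x$ is $K$-bounded for an exponential bound $K$ that does not depend on $x$ or $\eta$. So Lemma~\ref{lem:real} computes $x'$ in polynomially many steps.

\paragraph*{Convergence.}
Compute $\beta=2^{-2^k}$ by repeated squaring, and take $\eta=\beta/(4K_2)$. Start from $x=0$, where $\theta\le1/\zeta$. By Eq.~\ref{eq:rate}, $\theta'\le\max(3\theta/4,\beta)$ and $\theta'\le\max(2K_2\theta^2,\beta)$. After $O(\log K_2)$ steps, the first inequality gives $\theta\le\max(1/(4K_2),\beta)$. From then on, by the second, $2K_2\theta$ is at most the square of its previous value until $\theta\le\beta$. So $k$ further steps give $\|q-x\|\le\theta\le\beta$.

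If $\G$ is finite, then $q$ solves the nonsingular rational linear system $x=f^{\pi^*}(x)$, so its entries have polynomial bit length. All the $Q_a$ vanish, and Eq.~\ref{eq:step} shows that the solution of $L_0$ is within $K_1\eta$ of $\one-q$. We solve $L_0$ with Lemma~\ref{lem:rational}, for a small enough $\eta$ of polynomial bit length, and recover $q$ by continued fractions.\qed

\end{document}
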